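\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax quantum Monte Carlo simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectations in an evolving quantum system are commonly estimated by repeating a Trotter simulation and measuring its final state. This paper studies the smallest worst-case mean square error attainable with $N$ second-order Trotter steps in total. The Hamiltonian terms are bounded, the observable has norm at most one, the evolution time is fixed, the dimension is unrestricted, and the Trotter step is used as a black box. For runs made of equal steps, we prove that the minimax risk over all adaptive designs and all estimators is asymptotic to $c\,(\log N/\log\log N)^2/N$, where $c$ is a universal constant between $0.0625$ and $0.068$. A linear program gives an estimator attaining it. Unequal forward steps that add up to the evolution time still cannot reach the order $1/N$. Steps of arbitrary sign and size do reach it, and with coherent access to the initial state and the measurement they give the order $1/N^2$.
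\end{abstract}

\section{Introduction}\label{sec1}

Predicting how a quantum system evolves is a basic task in chemistry and materials science, and it is one of the tasks for which quantum computers were proposed [Lloyd (1996)]. A simulation on such a computer ends with a measurement, whose result is random. The quantity of interest must therefore be estimated from many runs. Long runs reduce the discretization bias, numerous runs reduce the variance, and both are paid for from one budget.

Wang (2011) formulated this as a statistical problem. With $n$ runs of $m$ second-order Trotter steps each, he bounded the mean square error (MSE) of the sample mean by $C_1/n+C_2/m^4$. For a budget of $N=mn$ steps this gives the rate $N^{-4/5}$. Later work combined several values of $m$ by extrapolation and brought the MSE within logarithmic factors of $1/N$ [Low, Kliuchnikov and Wiebe (2019) and Watson and Watkins (2025)]. Other methods attain $1/N$ with additional gates built from a known Pauli expansion of the Hamiltonian [Kiumi and Koczor (2025) and Murota et al.\ (2026)]. As far as we know, it has remained open whether any logarithmic factor is necessary in Wang's experiment.

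We determine the minimax risk of that experiment, including its constant. For bounded Hamiltonian terms and a fixed evolution time, it is asymptotic to
\[
\frac{\kappa^2}{16}\,\frac1N\Bigl(\frac{\log N}{\log\log N}\Bigr)^2,\qquad 1\le\kappa<1.042,
\]
where $\kappa$ is the value of an extremal problem for entire functions. The lower bound covers adaptive designs and nonlinear estimators. We then ask what causes the logarithmic loss. A loss persists on every forward time grid, and it disappears once the same Trotter step may be taken with any real step size.

Section \ref{sec2} reviews the model and earlier methods of bias correction. Section \ref{sec3} defines the minimax risks, states the results and proves them. Section \ref{sec4} works out a small optimal design.

\section{Brief review of the background}\label{sec2}

\subsection{Quantum systems and their simulation}\label{sec2.1}

A state is a positive operator $\rho$ of trace one on a separable Hilbert space. Measuring an observable $\bX$ with $\|\bX\|\le1$ in the state $\rho$ gives a random variable in $[-1,1]$ with mean $\tr(\bX\rho)$. The system starts in $\rho_0$ and evolves under $H=H_1+\cdots+H_L$, where the $H_\ell$ are self-adjoint. The target is
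\[
\theta=\tr\bigl(\bX e^{-iHT}\rho_0e^{iHT}\bigr).
\]
The simulator provides the symmetric Trotter step
\begin{equation}\label{step}
U_\delta=\bigl[e^{-iH_1\delta/2}\cdots e^{-iH_L\delta/2}\bigr]\bigl[e^{-iH_L\delta/2}\cdots e^{-iH_1\delta/2}\bigr],
\end{equation}
which satisfies $U_{-\delta}=U_\delta^{-1}$.

Fix $L\ge2$, $T>0$ and $\Lambda>0$, and put $\tau=\Lambda T$. Let $\cP$ be the class of all systems $\xi=(H_1,\ldots,H_L,\rho_0,\bX)$, of any dimension, such that
\begin{equation}\label{class}
\sum_{\ell=1}^L\|H_\ell\|\le\Lambda,\qquad \|\bX\|\le1.
\end{equation}
Up to normalization, these are the conditions under which Theorem 3.1 of Wang (2011) is proved. That proof expands each exponential in operator norm, and so uses bounded $H_\ell$. It also assumes that $\|\bX\phi\|$ is bounded for unit vectors $\phi$ near some unit vector $\psi$. Taking $\phi=\psi\cos a+v\sin a$, with $v\perp\psi$ and a small fixed $a$, shows that $\bX$ is then bounded.

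\subsection{Bias correction}\label{sec2.2}

The bias of $U_{T/m}^m$ has an expansion in powers of $m^{-2}$, whose leading terms can be cancelled by Richardson extrapolation. See Chin (2010), Endo et al.\ (2019) and Rendon, Watkins and Wiebe (2024). The closest predecessor of our upper bound is Low, Kliuchnikov and Wiebe (2019). They cancel $K$ terms with step numbers of size $O(K^2)$ and weights of absolute sum $O(\log K)$, and they propose a linear program for choosing the weights. If each run is charged the largest step number, their formula yields an MSE of order $(\log N)^2/N$. Watson and Watkins (2025) and Wang and Watson (2026) develop this approach with error bounds in terms of commutators. With amplitude estimation, Watson and Watkins (2025) obtain accuracy $\epsilon$ from $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ steps.

A second approach inserts random correcting gates and reweights the outcomes. See Granet and Dreyer (2024), Kiumi and Koczor (2025), Zeng et al.\ (2025), Murota et al.\ (2026) and Wang et al.\ (2026). Several of these estimators are exactly unbiased. They need an expansion of the Hamiltonian in Pauli strings or similar elementary terms, together with gates other than \eqref{step}. In return, some of them scale well with the size of a local system, a question we do not address.

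\section{Statistical analysis of simulation designs}\label{sec3}

\subsection{Designs and their risk}\label{sec3.1}

A \emph{schedule} is a sequence $\bd=(\delta_1,\ldots,\delta_m)$ of real numbers. Its length is $m(\bd)=m\ge1$. A run with schedule $\bd$ prepares $\rho_0$, applies $U_{\bd}=U_{\delta_m}\cdots U_{\delta_1}$ and measures $\bX$. The outcome has mean
\[
f_\xi(\bd)=\tr(\bX U_{\bd}\rho_0U_{\bd}^\dagger).
\]
We write $f_\xi(m)$ when $\bd=(T/m,\ldots,T/m)$, and we set $f_\xi(\infty)=\theta$. We consider three families of schedules:
\begin{itemize}
\item $\cS_{\rm u}$, the uniform schedules $(T/m,\ldots,T/m)$, which are those of Wang (2011);
\item $\cS_+$, the forward schedules, with $\delta_j>0$ and $\sum_j\delta_j=T$;
\item $\cS_\pm$, all schedules.
\end{itemize}
A \emph{procedure} chooses schedules from a family $\cS$ one after another, using earlier outcomes and independent random numbers if it wishes. The lengths must always add up to at most $N$. The procedure then reports an arbitrary estimator $\hat\theta$. It may depend on $N$, $L$, $T$ and $\Lambda$, but it learns about $\xi$ only through the outcomes. The minimax risk is
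\[
R_N(\cS)=\inf_{\text{procedures}}\ \sup_{\xi\in\cP}E[(\hat\theta-\theta)^2].
\]

\subsection{Minimax Monte Carlo quantum simulation}\label{sec3.2}

Let $\Pi_K$ be the space of real even polynomials of degree at most $2K$. Consider the linear program
\begin{equation}\label{primal}
A_K=\min\Bigl\{\sum_{m\ge1}|c_m|\sqrt m:\ \sum_{m\ge1}c_m\,g(1/m)=g(0)\text{ for all }g\in\Pi_K\Bigr\}
\end{equation}
over finitely supported sequences. Take a solution with at most $K+1$ nonzero terms, and let $M$ be the sum of the integers in its support. For $N>M$ and each $m$ in the support, make
\begin{equation}\label{alloc}
n_m=\Bigl\lceil\frac{(N-M)|c_m|}{A_K\sqrt m}\Bigr\rceil
\end{equation}
uniform runs of length $m$. With $\bar X_m$ the average of their outcomes, define
\begin{equation}\label{est}
\hat\theta_K=\sum_mc_m\bar X_m .
\end{equation}
This is an optimal extrapolation design in the sense of Elfving (1952) and Hoel (1966), with the cost of an observation taken into account.

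Call a function $G$ \emph{admissible} if it is even, entire, of exponential type at most one, real on the real line, and satisfies $|G(u)|\le\{2/(\pi u)\}^{1/2}$ for $u>0$. Put
\[
\kappa=\sup\{G(0):G\text{ admissible}\}.
\]

\begin{thm}\label{thm1}
We have $1\le\kappa<1.042$. For the class \eqref{class} with fixed $L\ge2$, $T>0$ and $\Lambda>0$, as $N\to\infty$,
\[
R_N(\cS_{\rm u})=\Bigl(\frac{\kappa^2}{16}+o(1)\Bigr)\frac1N\Bigl(\frac{\log N}{\log\log N}\Bigr)^2 .
\]
The risk is attained asymptotically by $\hat\theta_K$ for a choice $K\sim\log N/(4\log\log N)$ that depends only on $N$. This estimator uses at most $K+1$ run lengths, all of size $O(K^2)$.
\end{thm}

The constant lies in $[0.0625,0.068]$ and does not involve $L$, $T$ or $\Lambda$, although the $o(1)$ term depends on $\tau$. The lower bound uses systems of dimension $O(K^3)$ in which only the initial state is unknown. Its proof also limits every extrapolation formula, whether or not the formula comes from polynomial interpolation.

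\begin{cor}\label{cor1}
Suppose that finitely many weights $b_m$ satisfy $|\sum_mb_mf_\xi(m)-\theta|\le\epsilon$ for all $\xi\in\cP$. Then, for fixed $\tau$ and $\epsilon\to0$,
\[
\sum_m|b_m|\sqrt m\ \ge\ \Bigl(\frac\kappa2-o(1)\Bigr)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\]
\end{cor}

One published statement needs comment here. Theorem 8 of Wang and Watson (2026) gives step numbers $O(\log(1/\epsilon))$ with $\sum|b_m|=O(\log\log(1/\epsilon))$. Corollary \ref{cor1} shows that these two bounds cannot both hold when $\tau$ is fixed and $\epsilon\to0$. The discrepancy appears to come from integrality. The formula of Low, Kliuchnikov and Wiebe with $K$ nodes reaches step numbers of order $K^2$, and multiplying by an integer scale factor cannot reduce them. The corollary says nothing about regimes in which $\tau$ grows with $1/\epsilon$.

The next theorem concerns the larger families. In its last part we leave the model of Section \ref{sec3.1} and allow \emph{coherent access}. This means that we are given a unitary preparing a purification of $\rho_0$, a unitary that raises a flag qubit with probability $\{1+\tr(\bX\rho)\}/2$ on input $\rho$, and their inverses. Each use of these counts as one step. Ancillas and gates that do not depend on $\xi$ are free.

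\begin{thm}\label{thm2}
Consider the class \eqref{class} with $L\ge2$ and $\tau>0$.

{\rm(i)} For fixed $\tau$ and $N\to\infty$,
\[
R_N(\cS_+)\ge\Bigl(\frac1{64}+o(1)\Bigr)\frac{\log N}{N\log\log N}.
\]

{\rm(ii)} For every even $p\ge2$ there is a constant $C_p$, depending only on $p$, such that for all $N\ge1$,
\[
\frac1{(\sqrt N+\pi)^2}\le R_N(\cS_\pm)\le\frac{C_p(1+\tau)^{1+1/p}}N .
\]
Moreover, a single run with a random schedule of expected length at most $C_p(1+\tau)^{1+1/p}$ yields a statistic $Z$ with $|Z|\le e$ and $EZ=\theta$ for every $\xi\in\cP$.

{\rm(iii)} With coherent access and arbitrary real step sizes, $N$ steps suffice for an MSE of at most $C_\tau/N^2$ on $\cP$, where $C_\tau$ depends only on $\tau$.
\end{thm}

Part (i) is a statistical counterpart of the order barrier for splittings with positive steps [Sheng (1989) and Suzuki (1991)]. It leaves a factor of order $\log N/\log\log N$ between our bounds for $R_N(\cS_+)$, and we do not know the exact order for this family. Part (ii) gives an unbiased estimator with no Pauli expansion, no ancilla and no gate other than $U_\delta$. Part (iii) removes, for fixed $\tau$, the logarithmic factors from the coherent bound of Watson and Watkins (2025). The order $N^{-2}$ is already needed when $H=0$ [Nayak and Wu (1999)].

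\subsection{Proof of Theorem \ref{thm1}}\label{sec3.3}

Rescale time so that $T=1$ and $\Lambda=\tau$. The letter $C$ denotes constants that may change from line to line. They may depend on $\tau$, but not on $N$, $K$ or the schedule. We first derive the theorem from three propositions, which are proved afterwards.

Proposition \ref{prop3} below gives the bounds on $\kappa$. It also shows that
\begin{equation}\label{dual}
A_K=\max\{g(0):g\in\Pi_K,\ |g(1/m)|\le\sqrt m\text{ for all }m\ge1\},\qquad A_K/K\to\kappa,
\end{equation}
and that \eqref{primal} has a solution supported on at most $K+1$ integers, all at most $CK^2$. In particular $M\le CK^3$.

Put $\eta_N=(\log\log N)^{-1/2}$ and
\[
K_N^\pm=\Bigl\lfloor\frac{(1\pm\eta_N)\log N}{4\log\log N}\Bigr\rfloor .
\]
Since $\log\log\log N/\log\log N=o(\eta_N)$, for every fixed $C>0$ we have
\begin{equation}\label{choice}
\log(C^KK^{4K})=\{1\pm\eta_N+o(\eta_N)\}\log N\qquad\text{when }K=K_N^\pm .
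\end{equation}

\medskip\noindent\emph{The upper bound.}
Let $\cU_\delta\rho=U_\delta\rho U_\delta^\dagger$ and $\cL\rho=-i[H,\rho]$. Replace every $H_\ell$ by $zH_\ell$, and let $f^{[d]}_\xi(\bd)$ be the coefficient of $z^d$ in the resulting mean. For $\bd\in\cS_+\cup\{\infty\}$, the evolution is a product of exponentials whose exponents have total norm at most $2\tau|z|$ as operators on the trace class. Hence $|f_\xi^{[d]}(\bd)|\le(2\tau)^d/d!$, and
\begin{equation}\label{tail}
\Bigl|f_\xi(\bd)-\sum_{d\le D}f^{[d]}_\xi(\bd)\Bigr|\le\varepsilon_D(\tau):=\sum_{d>D}\frac{(2\tau)^d}{d!}\le\frac{e^{2\tau}(2\tau)^{D+1}}{(D+1)!}.
\end{equation}
Because $\cU_{-\delta}=\cU_\delta^{-1}$, the formal logarithm of $\cU_\delta$ is an odd series $\sum_{j\ge0}\delta^{2j+1}\mathcal Z_j$ with $\mathcal Z_0=\cL$. Therefore, as formal series in $z$,
\[
\cU_{z/m}^m=\exp\Bigl(\sum_{j\ge0}z^{2j+1}m^{-2j}\mathcal Z_j\Bigr).
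\]
It follows that for $d\le2K+2$, the coefficient $f_\xi^{[d]}(m)$ is the value at $1/m$ of a member of $\Pi_K$, whose value at $0$ is $f_\xi^{[d]}(\infty)$. The estimator \eqref{est} reproduces these terms exactly, so
\begin{equation}\label{bias}
|E\hat\theta_K-\theta|\le\Bigl(1+\sum_m|c_m|\Bigr)\varepsilon_{2K+2}(\tau)\le2A_K\,\varepsilon_{2K+2}(\tau).
\end{equation}
By \eqref{alloc}, the cost $\sum mn_m$ is at most $(N-M)+M=N$, and the variance is at most $\sum c_m^2/n_m\le A_K^2/(N-M)$. Thus
\[
E[(\hat\theta_K-\theta)^2]\le A_K^2\Bigl\{\frac1{N-M}+4\varepsilon_{2K+2}(\tau)^2\Bigr\}.
\]
Take $K=K_N^+$. Then $\varepsilon_{2K+2}(\tau)^2\le C^KK^{-4K}=o(1/N)$ by \eqref{choice}. The MSE is therefore at most $\{\kappa^2+o(1)\}K^2/N$, as required.

\medskip\noindent\emph{The lower bound.}
We use a hardest one-dimensional subproblem, as in Donoho (1994). The main task is to realize the extremal polynomial of \eqref{dual} by quantum systems.

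For $\lambda>0$, let $\mathcal Q(\lambda)$ be the class of finite-dimensional systems with
\[
\|H_1\|\le\lambda/2,\qquad\|H_2\|\le\lambda/2,\qquad H_\ell=0\ \ (\ell\ge3),\qquad\bX^2=I.
\]
Then $\mathcal Q(\tau)\subset\cP$. Let $\cF(\lambda,W)$ be the set of finite sums $F=\sum_i\mu_if_{\xi_i}$ with $\xi_i\in\mathcal Q(\lambda)$ and $\sum_i|\mu_i|\le W$. We regard $F$ as a function on schedules and on $\infty$. Proposition \ref{prop1} below states that if $F\in\cF(\tau,W)$ and $|F(\bd)|\le a\,m(\bd)^{1/2}$ on $\cS$, then
\begin{equation}\label{vt}
R_N(\cS)^{1/2}\ge\frac{|F(\infty)|}{a\sqrt N+\pi W}.
\end{equation}

For a forward schedule, put $t_j=\delta_1+\cdots+\delta_j$ and $t_0=0$. Define the trapezoidal rule and its limit by
\[
Q_{\bd}(\varphi)=\sum_j\frac{\delta_j}2\{\varphi(1-t_{j-1})+\varphi(1-t_j)\},\qquad Q_\infty(\varphi)=\int_0^1\varphi(x)\,dx .
\]
For $\lambda>0$ and integers $0\le k<D$, put $W_k=\lambda^{-k-1}(2e)^{2D}$. Proposition \ref{prop2} provides $F_k\in\cF(\lambda,W_k)$ with
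\begin{equation}\label{real}
|F_k(\bd)-Q_{\bd}(x^k/k!)|\le W_k\,\varepsilon_D(\lambda)\qquad\text{for all }\bd\in\cS_+\cup\{\infty\}.
\end{equation}

Let $g(s)=\sum_jg_js^j$ attain the maximum in \eqref{dual}. To bound its coefficients, interpolate in the variable $s^2$ at the points $m^{-2}$, $1\le m\le K+1$. The absolute coefficients of the $m$th Lagrange polynomial add up to at most
\[
2^K\prod_{\substack{l\le K+1\\ l\ne m}}\frac{l^2m^2}{|l^2-m^2|}
=\frac{2^{K+1}m^{2K}\{(K+1)!\}^2}{(K+1-m)!\,(K+1+m)!}\le2^{K+1}m^{2K}.
\]
Since $|g(1/m)|\le\sqrt m$, we get $\sum_j|g_j|\le C^KK^{2K}$.

Let $B_j(x)$ be the Bernoulli polynomials, and set
\[
\varphi(x)=\sum_{j\text{ even}}g_j\frac{B_j(x)}{B_j(0)} .
\]
For even $j$ we have $B_j(0)=B_j(1)$. Raabe's formula $m^{-1}\sum_{i=0}^{m-1}B_j(i/m)=m^{-j}B_j(0)$ then shows that $Q_{\bd}(\varphi)=g(1/m)$ for the uniform schedule of length $m$. Also $Q_\infty(\varphi)=g(0)$. Next, recall that $B_j'=jB_{j-1}$, that $|B_j(0)|/j!\le1$ for all $j$, and that $|B_j(0)|/j!\ge(2\pi)^{-j}$ for even $j$. Consequently
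\[
|\varphi^{(k)}(0)|\le(2\pi)^{2K}\sum_j|g_j|\le C^KK^{2K},\qquad0\le k\le2K .
\]

Apply \eqref{real} with $\lambda=\tau$ and $D=4K$, and put $F=\sum_{k\le2K}\varphi^{(k)}(0)F_k$. Then $F\in\cF(\tau,W)$ with $W=C^KK^{2K}$, and $F(\bd)$ differs from $Q_{\bd}(\varphi)$ by at most
\[
\Delta_K:=W\varepsilon_{4K}(\tau)\le C^KK^{-2K}\longrightarrow0 .
\]
Therefore
\begin{equation}\label{hard}
|F(m)|\le(1+\Delta_K)\sqrt m\quad(m\ge1),\qquad F(\infty)\ge A_K-\Delta_K .
\end{equation}
Take $K=K_N^-$, so that $W^2=o(N)$ by \eqref{choice}. Now \eqref{vt} gives $R_N(\cS_{\rm u})\ge\{\kappa^2+o(1)\}K^2/N$, which matches the upper bound.

For Corollary \ref{cor1}, use the same $F$ with $N=\lceil\epsilon^{-2}\rceil$. The hypothesis and \eqref{hard} give
\[
A_K-\Delta_K\le F(\infty)\le(1+\Delta_K)\sum_m|b_m|\sqrt m+W\epsilon .
\]
Here $W\epsilon\to0$ and $K\sim\log(1/\epsilon)/\{2\log\log(1/\epsilon)\}$, so the corollary follows.

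It remains to prove the three propositions.

\begin{prop}\label{prop1}
Let $\cS$ be any family of schedules and let $a>0$. If $F\in\cF(\tau,W)$ and $|F(\bd)|\le a\,m(\bd)^{1/2}$ for all $\bd\in\cS$, then \eqref{vt} holds.
\end{prop}

\begin{proof}
Write $F=\sum_i\mu_if_{\xi_i}$. We may assume that all $\mu_i\neq0$ and that $\sum|\mu_i|=W$. Form the direct sum of the systems $\xi_i$, with initial state $\bigoplus_i|\mu_i|\rho_{0,i}/W$ and observable $\bigoplus_i\operatorname{sgn}(\mu_i)\bX_i$. Adjoin a qubit on which the Hamiltonian acts trivially. Give it the state $(I+t\sigma_z)/2$, where $|t|<1$, and tensor the observable with $\sigma_z$. Here and below, $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices.

The resulting system lies in $\mathcal Q(\tau)$, and its target is $tF(\infty)/W$. A run with schedule $\bd$ returns $\pm1$ with mean $tF(\bd)/W$. Since $|F|\le W$, the Fisher information of this run at any $|t|\le t_*<1$ is
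\[
\frac{F(\bd)^2}{W^2-t^2F(\bd)^2}\le\frac{a^2m(\bd)}{W^2(1-t_*^2)} .
\]
Condition on the random numbers used by the procedure. The experiment is then a finite binary tree, and its score is a sum of martingale differences. Its information is thus at most $a^2N/\{W^2(1-t_*^2)\}$.

Give $t$ the prior density $t_*^{-1}\cos^2\{\pi t/(2t_*)\}$ on $[-t_*,t_*]$, whose information is $\pi^2/t_*^2$. By the van Trees inequality [Gill and Levit (1995)], the Bayes risk for $t$ is at least the reciprocal of the sum of the prior information and the mean information of the experiment. Hence
\[
R_N(\cS)\ge\frac{F(\infty)^2}{a^2N/(1-t_*^2)+\pi^2W^2/t_*^2}.
\]
The choice $t_*^2=\pi W/(a\sqrt N+\pi W)$ gives \eqref{vt}.
\end{proof}

\begin{prop}\label{prop2}
For $\lambda>0$ and integers $0\le k<D$, there is $F_k\in\cF(\lambda,W_k)$ satisfying \eqref{real}.
\end{prop}

\begin{proof}
For $\alpha,\beta\in[-1,1]$, take one qubit with
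\[
\rho_0=(I+\sigma_z)/2,\qquad H_1=\lambda\beta\sigma_y/2,\qquad H_2=\lambda\alpha\sigma_z/2 .
\]
Let $\zeta=\tr(\sigma_x\rho)+i\tr(\sigma_y\rho)$, which is initially zero. Evolution under $H_2$ for a time $t$ multiplies $\zeta$ by $e^{i\lambda\alpha t}$. Throughout a run we have $\tr(\sigma_z\rho)=1+O(\beta)$ and $\zeta=O(\beta)$, so evolution under $H_1$ for a time $t$ adds $\lambda\beta t+O(\beta^2)$ to $\zeta$. At the end of a forward run, therefore,
\[
\zeta=\lambda\beta\,Q_{\bd}(e^{i\lambda\alpha x})+O(\beta^2).
\]
The same formula holds for $\bd=\infty$, because the exact evolution satisfies $\dot\zeta=i\lambda\alpha\zeta+\lambda\beta\tr(\sigma_z\rho)$.

Choose $\bX=\sigma_x,\sigma_y,-\sigma_x,-\sigma_y$ according as $k\equiv0,1,2,3\pmod4$. The system then belongs to $\mathcal Q(\lambda)$, and the coefficient of $\alpha^k\beta$ in $f_\xi(\bd)$ is $\lambda^{k+1}Q_{\bd}(x^k/k!)$. By \eqref{tail}, $f_\xi(\bd)$ is within $\varepsilon_D(\lambda)$ of its Taylor polynomial of total degree $D$, uniformly in $(\alpha,\beta)\in[-1,1]^2$.

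Consider the Lagrange polynomials for the nodes $-1+2j/D$, $0\le j\le D$. The absolute values of all their coefficients add up to at most
\[
\sum_{j=0}^D\frac{2^D(D/2)^D}{j!\,(D-j)!}=\frac{(2D)^D}{D!}\le(2e)^D .
\]
So the coefficient of $\alpha^k\beta$ in any polynomial of total degree at most $D$ is a fixed linear combination of its values on the product grid, with weights of absolute sum at most $(2e)^{2D}$. Apply this combination to $f_\xi$ and divide by $\lambda^{k+1}$ to obtain $F_k$.
\end{proof}

\begin{prop}\label{prop3}
Both statements in \eqref{dual} hold, and $1\le\kappa<1.042$. The program \eqref{primal} has a solution supported on at most $K+1$ integers, all at most $CK^2$ for an absolute constant $C$.
\end{prop}

\begin{proof}
\emph{Step 1: duality.}
The vectors $v_m=m^{-1/2}(1,m^{-2},\ldots,m^{-2K})$ span $\mathbb R^{K+1}$ and tend to zero. The convex hull of the $\pm v_m$ is therefore compact, and it is the unit ball of a norm. By definition, $A_K$ is the norm of $e_0=(1,0,\ldots,0)$. The maximum in \eqref{dual} is the dual expression for this norm.

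Let $g_K$ be a maximizer. It defines a supporting hyperplane of the ball at $e_0/A_K$. By Carath\'eodory's theorem, $e_0/A_K$ is a convex combination of at most $K+1$ of the points $\pm v_m$ lying in this hyperplane. This gives a solution of \eqref{primal} whose nodes all satisfy
\begin{equation}\label{active}
|g_K(1/m)|=\sqrt m .
\end{equation}

\emph{Step 2: polynomials adapted to the points $1/m$.}
We use the Lommel polynomials associated with spherical Bessel functions. Their discrete orthogonality is classical [Ismail (2005), Chapter 6]. Put $\omega_k=k(k+1)/2$ and, for $0\le r\le k$,
\[
a_{k,r}=\frac{(k+r)!}{2^rr!\,(k-r)!}=\frac1{r!}\prod_{j=0}^{r-1}(\omega_k-\omega_j).
\]
Set $a_{k,r}=0$ for $r>k$. For odd $k\ge1$ and even $k\ge2$, respectively, define
\[
p_k(s)=\sum_j(-1)^ja_{k,2j}(s/\pi)^{2j},\qquad q_k(s)=\omega_k^{-1}\sum_j(-1)^ja_{k,2j+1}(s/\pi)^{2j}.
\]
These are even polynomials of degrees $k-1$ and $k-2$, and both equal $1$ at $s=0$. Since $0\le a_{k,r}\le\omega_k^r/r!$, for complex $s$ we have
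\begin{equation}\label{growth}
|p_k(s)-1|\le e^{\omega_k|s|/\pi}-1,\qquad|q_k(s)-1|\le e^{\omega_k|s|/\pi}-1 .
\end{equation}
Introduce the scaled variable $u$ by $s=s_K(u)=\pi u/(2K^2)$. The point $s=1/m$ corresponds to $u_m=2K^2/(\pi m)$, and
\begin{equation}\label{scale}
\sqrt m/K=\{2/(\pi u_m)\}^{1/2}.
\end{equation}
Suppose that $K\to\infty$ and $k^2/(4K^2)\to v>0$. Comparing coefficients gives, locally uniformly in complex $u$,
\begin{equation}\label{limit}
p_k(s_K(u))\to\cos(vu),\qquad q_k(s_K(u))\to\frac{\sin(vu)}{vu}.
\end{equation}

Let $P_k$ be the Legendre polynomial. The Riccati--Bessel function has the two classical expressions
\begin{equation}\label{riccati}
S_k(x)=\frac{x}{2i^k}\int_{-1}^1P_k(t)e^{ixt}\,dt=\operatorname{Im}\Bigl\{(-i)^ke^{ix}\sum_ra_{k,r}(i/x)^r\Bigr\},\qquad x>0,
\end{equation}
and it solves $S_k''+wS_k=0$ with $w=1-k(k+1)/x^2$ [Watson (1944), Chapter III]. Setting $x=\pi m$ gives, with signs that depend only on $k$,
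\begin{equation}\label{values}
p_k(1/m)=\pm(-1)^mS_k(\pi m),\qquad q_k(1/m)=\pm(-1)^m\frac{\pi m}{\omega_k}S_k(\pi m).
\end{equation}
Parseval's identity on $[-1,1]$, applied to the odd functions $P_k$ and $P_l$, now yields
\begin{equation}\label{orth}
\sum_{m\ge1}\frac{p_k(1/m)p_l(1/m)}{(\pi m)^2}=\frac{\mathbf 1\{k=l\}}{4k+2},\qquad k,l\text{ odd}.
\end{equation}

We also need the bound $S_k(x)^2\le32(1+k^2/x)$ for $k\ge1$. For $x\le4k$, the Cauchy--Schwarz inequality in \eqref{riccati} gives $S_k(x)^2\le x^2/(2k+1)\le32k^2/x$. For $x\ge4k$ we have $w\ge3/4$. The function $wS_k^2+(S_k')^2$ has derivative $w'S_k^2\ge0$ and limit $1$ at infinity, so $S_k(x)^2\le4/3$.

Insert this bound in \eqref{values}. For $q_k$ with $\pi m\ge k^2$, use \eqref{growth} instead. For every $\eta>0$ and all $m\ge1$, we obtain
\begin{equation}\label{decay}
\begin{aligned}
|p_k(1/m)|&\le C(1+u_m)^{1/2}&&\text{if }k\le6K,\\
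|q_k(1/m)|&\le C_\eta(1+u_m)^{-1/2}&&\text{if }\eta K\le k\le6K .
\end{aligned}
\end{equation}

\emph{Step 3: $\limsup A_K/K\le\kappa$, and the size of the nodes.}
Fix $0<\eta\le1$, and let $k$ be the least even integer with $k\ge2\eta K$. The even polynomial $h=g_Kq_k/K$ has degree at most $n=2K+k-2\le4K$. Put
\[
\|h\|^2=\sum_{m\ge1}\frac{h(1/m)^2}{(\pi m)^2}.
\]
Expand $h$ in $p_1,p_3,\ldots,p_{n+1}$. By \eqref{growth}, \eqref{orth} and the Cauchy--Schwarz inequality,
\begin{equation}\label{kernel}
|h(s)|\le CK\|h\|\,e^{\omega_{n+1}|s|/\pi}
\end{equation}
with an absolute constant $C$. In particular, $|h(1/m)|\le CK\|h\|$ for $m\ge K^2$. Hence there is an absolute integer $R$ such that the terms with $m>RK^2$ contribute at most half of $\|h\|^2$. For the remaining terms, \eqref{dual} and \eqref{decay} give $|h(1/m)|\le C_\eta m/K^2$. It follows that $\|h\|\le C_\eta/K$, and \eqref{kernel} becomes
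\begin{equation}\label{normal}
|h(s_K(u))|\le C_\eta\exp\Bigl\{\frac{(n+1)(n+2)}{4K^2}|u|\Bigr\},\qquad u\in\mathbb C .
\end{equation}

Take a subsequence along which $A_K/K=h(0)$ tends to its upper limit. By Montel's theorem, along a further subsequence $h(s_K(u))$ converges locally uniformly to an entire function $G_\eta$. This function is even, real on the real line, and of type at most $(1+\eta)^2$. Every $u>0$ is a limit of points $u_m$ as $K\to\infty$. Thus \eqref{scale} and \eqref{limit} give $|G_\eta(u)|\le\{2/(\pi u)\}^{1/2}$. So $G_\eta(u/(1+\eta)^2)/(1+\eta)$ is admissible, and $\limsup A_K/K\le(1+\eta)\kappa$. Now let $\eta\to0$.

Next take $\eta=1$. For $m\ge CK^2$, \eqref{growth} gives $q_k(1/m)\ge1/2$, and \eqref{normal} gives $|h(1/m)|\le C$. Hence $|g_K(1/m)|\le CK$ for such $m$. In view of \eqref{active}, all nodes of the solution in Step 1 are at most $CK^2$.

\emph{Step 4: $\liminf A_K/K\ge\kappa$.}
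Let $G$ be admissible with $G(0)>0$, and let $0<\eta<1$. The function $G(u)\sin(\eta u)/(\eta u)$ is even, square integrable and of type at most $1+\eta$. By the Paley--Wiener theorem, it equals $\int_0^{1+\eta}\psi(v)\cos(vu)\,dv$ for some real $\psi\in L^2$. Let $k(v)$ be the least odd integer with $k(v)\ge2K\sqrt v$, and let $k$ be as in Step 3. Define
\[
g(s)=q_k(s)^3\int_0^{1+\eta}\psi(v)\,p_{k(v)}(s)\,dv .
\]
Then $g(0)=G(0)$, and for large $K$ we have $g\in\Pi_{K'}$ with $K'=\lceil(1+4\eta)K\rceil$. By \eqref{growth}, \eqref{limit} and dominated convergence,
\[
g(s_K(u))\longrightarrow G(u)\,\frac{\sin(\eta u)}{\eta u}\Bigl\{\frac{\sin(\eta^2u)}{\eta^2u}\Bigr\}^3
\]
locally uniformly. By \eqref{decay}, $|g(1/m)|\le C_{G,\eta}(1+u_m)^{-1}$ for all $m$. Use the limit for bounded $u_m$ and this inequality for large $u_m$. With \eqref{scale}, we obtain
\[
\limsup_{K\to\infty}\ \sup_{m\ge1}\frac{K|g(1/m)|}{\sqrt m}\le1 .
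\]
Thus $A_{K'}\ge\{G(0)-o(1)\}K$. Since $A_K$ is nondecreasing, $\liminf A_K/K\ge G(0)/(1+4\eta)$. Let $\eta\to0$ and take the supremum over $G$.

\emph{Step 5: the value of $\kappa$.}
Let $J_0$ and $J_1$ be the Bessel functions, and put $y(u)=(\pi u/2)^{1/2}J_0(u)$. Then $y''+wy=0$, where now $w=1+1/(4u^2)$. The function $y^2+(y')^2/w$ has derivative $-w'(y')^2/w^2\ge0$ and limit $1$ at infinity. Hence $|y|\le1$, so $J_0$ is admissible and $\kappa\ge1$.

The same monotonicity shows that $|y|$ is nondecreasing along the critical points $z_1<z_2<\cdots$ of $y$. These are the positive zeros of $\Phi(z)=J_0(z)-2zJ_1(z)$. This even entire function has only real zeros [Watson (1944), Section 15.25], and
\[
\Phi'(z_j)=-\frac{(1+4z_j^2)J_0(z_j)}{2z_j}\ne0 .
\]
An admissible $G$ is bounded on the real line, so $|G(z)|\le Ce^{|\operatorname{Im}z|}$ by the Phragm\'en--Lindel\"of principle. On the circles $|z|=(n+3/4)\pi$ with $n$ a large integer, the asymptotic formulas for $J_0$ and $J_1$ give $|\Phi(z)|\ge c|z|^{1/2}e^{|\operatorname{Im}z|}$ for some $c>0$. Integrating $G(z)/\{z\Phi(z)\}$ over these circles and letting $n\to\infty$, we find
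\[
G(0)=\sum_{j\ge1}\frac4{1+4z_j^2}\,\frac{G(z_j)}{J_0(z_j)} .
\]
The case $G=J_0$ shows that the weights $4/(1+4z_j^2)$ add up to one. Hence $G(0)\le\sup_j1/|y(z_j)|=1/y(z_1)$. Finally, $y$ is concave up to its first positive zero, so $y(z_1)\ge y(0.94)$. The alternating power series gives $J_0(0.94)>0.7909$, and thus $y(0.94)>0.96$. Therefore $\kappa<1.042$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{sec3.4}

We keep the normalization $T=1$.

\medskip\noindent\emph{Part {\rm(i)}.}
The obstruction is the quantity $v(\bd)=\sum_j\delta_j^3$, which also underlies the classical order barrier. On $\cS_+$ it satisfies $m(\bd)^{-2}\le v(\bd)\le1$. With $v(\infty)=0$, the error formula for the trapezoidal rule gives $v(\bd)=6Q_{\bd}(x^2)-2$.

The constant function $1$ belongs to $\cF(\lambda,1)$ for every $\lambda$. Running two independent systems side by side and measuring the product of their observables shows that
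\begin{equation}\label{product}
F\in\cF(\lambda,W),\quad F'\in\cF(\lambda',W')\quad\Longrightarrow\quad FF'\in\cF(\lambda+\lambda',WW').
\end{equation}
Let $n$ be a large odd integer. Apply Proposition \ref{prop2} with $\lambda=\tau/n$, $k=2$ and $D=5$, and put $V=12F_2-2$. Then
\[
V\in\cF(\tau/n,Cn^3),\qquad|V-v|\le Cn^{-3}\quad\text{on }\cS_+\cup\{\infty\}.
\]

The function
\[
g(y)=\frac{\sin\{n\arcsin(\sqrt y/2)\}}{n\sqrt y/2}
\]
is a polynomial in $y$ of degree $(n-1)/2$ with $g(0)=1$. By the multiple-angle formula, its coefficient of $y^j$ is at most $(n/2)^{2j}/(2j+1)!$ in absolute value. Thus $|g(y)-1|\le n^2|y|$ for $|y|\le n^{-2}$. Moreover, $|g(y)|\le\min\{1,2/(n\sqrt y)\}$ for $0<y\le4$.

Put $F=g(V)$. By \eqref{product}, $F\in\cF(\tau,W)$ with $W=C^nn^{3n/2}$, and $F(\infty)\to1$ as $n\to\infty$. For large $n$, all values of $V$ on $\cS_+$ lie in $[-n^{-2},4]$, so $|F|\le2$ there. If $m=m(\bd)<n$, then $V(\bd)\ge m^{-2}/4$, and so $|F(\bd)|\le4m/n$. Whether $m<n$ or $m\ge n$, it follows that $|F(\bd)|\le4(m/n)^{1/2}$.

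Choose $n\sim\log N/(4\log\log N)$, so that $W=N^{3/8+o(1)}$. Proposition \ref{prop1} with $a=4/\sqrt n$ gives $R_N(\cS_+)\ge\{1+o(1)\}n/(16N)$, which proves (i).

\medskip\noindent\emph{Part {\rm(ii)}.}
The lower bound is Proposition \ref{prop1} with $F=1$ and $a=W=1$.

For the upper bound, we compensate the Trotter error at random, following Zeng et al.\ (2025) and Murota et al.\ (2026). We build the compensation from $U_\delta$ itself, by sampling the derivatives of a band-limited function. Such sampling formulas go back to M. Riesz, and Theis (2023) used them to differentiate quantum circuits.

Fix a smooth odd $2\pi$-periodic function $\chi$ with $\chi(x)=x$ on $[-1,1]$. Write $\{i\chi(x)\}^k=\sum_{j\in\mathbb Z}\gamma_{k,j}e^{ijx}$. The sequence $\gamma_{1,j}$ is real and rapidly decreasing, and $\gamma_{k,\cdot}$ is its $k$-fold convolution. With the absolute constant $\Gamma=(\sum_j|\gamma_{1,j}|^{1/2})^2$, we have
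\[
\sum_j|\gamma_{k,j}|^{1/2}\le\Gamma^{k/2},\qquad\sum_j|\gamma_{k,j}|\le\Gamma^k .
\]
Put $\Omega=2\tau$. We claim that
\begin{equation}\label{riesz}
\frac{d^k}{d\delta^k}\cU_\delta\Big|_{\delta=0}=\Omega^k\sum_j\gamma_{k,j}\,\cU_{j/\Omega}.
\end{equation}
If every $H_\ell$ has finite spectrum, then $\cU_\delta$ is a finite sum of fixed maps multiplied by exponentials $e^{i\omega\delta}$ with $|\omega|\le\Omega$. For each such exponential, \eqref{riesz} is the identity $(i\omega)^k=\Omega^k\{i\chi(\omega/\Omega)\}^k$. The general case follows by approximating each $H_\ell$ in norm, without increasing its norm.

The case $k=1$ of \eqref{riesz} represents $\cL$. Write $\cU_{\bd}\rho=U_{\bd}\rho U_{\bd}^\dagger$. For $d\ge1$, the map $\cL^d$ is therefore a combination of the $\cU_{\bd}$ with $m(\bd)=d$. The coefficients have absolute sum at most $(\Omega\Gamma)^d$ and do not depend on $\xi$.

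The construction of Suzuki (1991) gives $J=5^{p/2-1}$ numbers $\alpha_1,\ldots,\alpha_J\in[-1,1]$ such that
\[
\cV_\delta:=\cU_{\alpha_J\delta}\cdots\cU_{\alpha_1\delta}=e^{\delta\cL}+O(\delta^{p+1}).
\]
By \eqref{riesz} and the Leibniz rule, the $d$th derivative of $\cV_\delta$ at zero is a combination of schedules of length $J$, with coefficients of absolute sum at most $(J\Omega\Gamma)^d$. Subtract the Taylor series of $e^{\delta\cL}$ and $\cV_\delta$. For $0<\Omega\delta\le1$, this gives
\begin{equation}\label{comp}
e^{\delta\cL}=\cV_\delta+\sum_{\bd}\nu(\bd)\,\cU_{\bd},
\end{equation}
where the sum is countable, $\nu$ does not depend on $\xi$, and
\[
\sum_{\bd}|\nu(\bd)|e^{m(\bd)}\le\sum_{d>p}\frac{(e\Omega\Gamma\delta)^d+e^J(J\Omega\Gamma\delta)^d}{d!}\le C_p(\Omega\delta)^{p+1}.
\]
Take $\delta=1/r$ with $r=\lceil C_p'(1+\tau)^{1+1/p}\rceil$. Choose $C_p'$ so large that $\Omega\delta\le1$ and the last bound is at most $1/r$. Put $w=1+\sum_{\bd}|\nu(\bd)|\le1+1/r$.

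Draw a random signed block as follows. With probability $1/w$, it is the schedule $(\alpha_1\delta,\ldots,\alpha_J\delta)$ with sign $+1$. With probability $|\nu(\bd)|/w$, it is $\bd$ with the sign of $\nu(\bd)$. The length of a block has mean at most $J+1$ and second moment at most $J^2+1$. Run $r$ independent blocks in succession and measure $\bX$. Let $Z$ be the outcome multiplied by $w^r$ and by all the signs. Then $|Z|\le e$, and $EZ=\tr(\bX e^{\cL}\rho_0)=\theta$ by \eqref{comp}. The expected length of the run is at most $r(J+1)$.

To respect the budget, let $n=\lfloor N/\{2r(J+1)\}\rfloor$. If $n=0$, report $0$, which satisfies the claimed bound. Otherwise, draw the schedules of $n$ runs in advance. Their total length has mean at most $N/2$ and variance at most $JN/2$. By Chebyshev's inequality, it exceeds $N$ with probability at most $2J/N$. In that event report $0$, and otherwise make the runs and average the $Z$'s. The MSE is at most $e^2/n+2J/N\le C_pr/N$, which proves (ii).

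\medskip\noindent\emph{Part {\rm(iii)}.}
We use Theorem 12 of Brassard et al.\ (2002). Suppose a circuit raises its flag with probability $a$, and let $n\ge1$. Amplitude estimation uses the circuit or its inverse at most $2n+1$ times. For each integer $k\ge2$, its error is at most $2\pi k\sqrt{a(1-a)}/n+\pi^2k^2/n^2$ with probability at least $1-1/\{2(k-1)\}$. Only the reflections in this algorithm need to be controlled. For the median of five repetitions, the error exceeds $2\pi k/n$ with probability $O(k^{-3})$, so the root MSE is $O(1/n)$.

The circuit for a schedule $\bd$ costs $m(\bd)+2$ steps. Its inverse costs the same, because $U_\delta^{-1}=U_{-\delta}$. Hence, for every integer $n\ge0$, we can estimate $f_\xi(\bd)$ with root MSE at most $C/(n+1)$ at a cost of at most $15n\{m(\bd)+2\}$. When $n=0$ we simply report $0$.

Expand $e^{\cL}=\sum_d\cL^d/d!$ by \eqref{riesz}, using $\cU_0$ for the term $d=0$. This gives $\theta=\sum_i\mu_if_\xi(\bd_i)$ with coefficients that do not depend on $\xi$. Putting $l_i=m(\bd_i)+2$, we have
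\[
Y:=\sum_i(|\mu_i|l_i)^{1/2}\le\sum_{d\ge0}\Bigl\{\frac{(d+3)(\Omega\Gamma)^d}{d!}\Bigr\}^{1/2}<\infty .
\]
Estimate the $i$th term with $n_i=\lfloor N(|\mu_i|/l_i)^{1/2}/(15Y)\rfloor$. The total cost is at most $N$. By Minkowski's inequality, the root MSE of the weighted sum is at most
\[
\sum_i\frac{C|\mu_i|}{n_i+1}\le\frac{15CY^2}N .
\]
This proves (iii).\qed

\section{An example}\label{sec4}

The optimal $K$ grows slowly with $N$, so small values of $K$ are the relevant ones for moderate budgets. We solve \eqref{primal} for $K=2$ and apply the solution to the budget $N=5000$ considered by Wang (2011).

\subsection{An optimal design with three run lengths}

The weights
\[
c_1=\frac1{105},\qquad c_2=-\frac16,\qquad c_6=\frac{81}{70}
\]
satisfy the constraints in \eqref{primal}, and $\sum|c_m|\sqrt m\approx3.0796$. This formula also appears in the tables of Low, Kliuchnikov and Wiebe (2019), where a different criterion is optimized.

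To verify that it solves \eqref{primal}, let $g\in\Pi_2$ take the values $1$, $-\sqrt2$ and $\sqrt6$ at $s=1$, $1/2$ and $1/6$. Then $g(0)=\sum|c_m|\sqrt m$, and
\[
g(s)\approx3.0796-23.2740\,s^2+21.1943\,s^4 .
\]
The other constraints of \eqref{dual} with $m\le9$ are checked in the following table.
\[
\begin{array}{c|cccccc}
m&3&4&5&7&8&9\\\hline
g(1/m)&0.755&1.708&2.183&2.613&2.721&2.796\\
\sqrt m&1.732&2.000&2.236&2.646&2.828&3.000
\end{array}
\]
For $m\ge10$ we have $0<g(1/m)<3.08<\sqrt m$. So $g$ is feasible in \eqref{dual}, and $A_2\approx3.0796$.

\subsection{Allocation of the runs}

With $N=5000$ and $M=9$, the rule \eqref{alloc} gives $n_1=16$, $n_2=191$ and $n_6=766$, at a cost of $4994$ steps. The variance is at most $A_2^2/4991<0.001901$. If $\tau\le1/2$, the first inequality in \eqref{bias} bounds the bias by $(7/3)\varepsilon_6(1/2)<0.00053$. The MSE is then below $0.00191$ for every system in $\cP$, whatever its dimension.

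For comparison, the consecutive lengths $1,2,3$ have weights $1/24$, $-16/15$ and $81/40$, for which $\sum|c_m|\sqrt m\approx5.058$. They cancel the same bias terms, but their variance bound is about $2.7$ times as large.

\end{document}
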